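\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimality of maximum likelihood astrometry from one undersampled
exposure with an unknown band-limited PSF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\emph{Context.} Maximum likelihood (ML) astrometry comes very close
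to the Cram\'er-Rao (CR) bound when the point spread function (PSF) and the
pixel response are known. In undersampled images, errors in either one produce
pixel-phase errors, which are normally calibrated with dithered exposures.

\noindent\emph{Aims.} We ask whether the bound can be reached from a single
exposure when the fit is told only that the effective PSF has no frequencies
above $W$ cycles per pixel. The undersampling may be arbitrarily severe.

\noindent\emph{Methods.} We consider $n$ isolated stars of unknown position and
flux on a 2-D detector, with a common effective PSF, Poisson counts and a known
background. We prove rigidity results for aliased functions and expand an
implicit estimator that has infinitely many nuisance parameters.

\noindent\emph{Results.} For every band-limited effective PSF and almost every
placement of the stars, the noise-free images of $O(1+W^2)$ stars determine
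their relative positions. For an Airy pattern with cutoff $W$ and any compactly
supported pixel response, we find the exact number needed, for all $W$ outside
a discrete set. Suppose next that the spectrum ends on a circle of radius
greater than $W-1$. Then, for randomly placed stars, the CR bound on a
separation exceeds the bound for a known PSF by a factor of only $1+O(1/n)$. If
the wings also fall at least as the inverse cube of the distance, joint ML and
adaptive least squares fits on slowly growing stamps attain this CR bound as
the exposure increases. Under the same spectral condition and at any fixed
exposure, the effective PSF can be estimated consistently from a random sample
of stars as their number and the stamps grow.

\noindent\emph{Conclusions.} Within this model, the precision of a perfectly
calibrated instrument can be approached without dithering and without measuring
the intra-pixel response.
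\end{abstract}

\noindent\textbf{Keywords:} astrometry, Cram\'er-Rao bound, maximum likelihood,
undersampling, pixel-phase error, self-calibration.

\section{Introduction}

Many precise stellar positions are measured on detectors whose pixels are too
large to sample the PSF. On such a detector the pattern of counts changes shape
as a star moves across a pixel. Turning that pattern into a position requires
an accurate model of the optics and of the sensitivity inside a pixel. An error
in the model causes a position error that depends on the pixel phase of the
star and does not decrease with exposure time.

The precision permitted by photon noise is usually expressed through the CR
bound \citep{lindegren,adorf,mendez13,mendez14}. Regarding its attainability,
\citet{lobos} showed that unweighted least squares falls short at high
signal-to-noise ratio ($S/N$). \citet{espinosa18} then found that the ML
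estimator essentially reaches the bound, even in undersampled images. They also
gave numerical evidence in favor of an adaptive weighted least squares (AWLS)
estimator, whose weights are the reciprocal counts. They cautioned that their
undersampled results presuppose a uniform pixel response. More generally, the
bounds in this line of work take the image of a star to be a known function
(see the review by \citealt{espinosa25}).

In practice that function must be inferred from the stars themselves.
\citet{anderson} merged the optics and the pixel response into an
\emph{effective PSF} (ePSF). A distortion of the ePSF can imitate a change in
the positions, so they used dithered exposures to separate the two. A finite
aperture, however, makes the ePSF band-limited whatever the pixel response may
be. This fact has been used to combine dithered frames \citep{lauer} and to
measure displacements in Nyquist-sampled images \citep{zhai}.

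The closest earlier work is on the registration of aliased signals.
\citet{vandewalle06} use frequencies that are free of aliasing, which exist
only for mild undersampling. For fully aliased signals with finitely many
coefficients, \citet{vandewalle07} count equations against unknowns and recover
the shifts from a rank condition, and \citet{lu} include unknown gains.
\citet{robinson06} and \citet{robinson09} derive CR bounds and joint least
squares algorithms for discretized images in Gaussian noise. These works
suggest that generic signals can be registered. An ePSF, however, is a given
function with infinitely many degrees of freedom, and it need not be generic.
We know of no result that rules out pixel-phase ambiguities for every such
function, or that proves the efficiency of an estimator in this setting.

\subsection{Contribution and organization}

We study isolated stars that share an unknown band-limited ePSF, on a known
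background. Theorem~\ref{th:id} shows that, for \emph{every} such ePSF and
almost every placement of the stars, a number of stars proportional to the
number of aliases determines the relative positions.

The other results need a spectral condition. It holds for a monochromatic
telescope with a circular rim and arbitrary aberrations, if the cutoff is known
to better than one cycle per pixel. Theorem~\ref{th:ml} shows that the joint ML
and AWLS estimators attain the CR bound of the uncalibrated problem in the
limit of long exposures, for inverse-cube wings and suitably growing stamps.
Theorem~\ref{th:price} shows that for $n$ randomly placed stars this bound is
within a factor $1+O(1/n)$ of the bound for a known ePSF.
Theorem~\ref{th:faint} gives a counterpart, without a rate, at any fixed $S/N$.

Section~\ref{sec:pre} presents the model and the bound. Section~\ref{sec:id}
treats identifiability and Sect.~\ref{sec:est} treats estimation.
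Section~\ref{sec:airy} checks the hypotheses for circular apertures, and
Sect.~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Preliminaries and background}\label{sec:pre}

\subsection{Relative astrometry with an unknown ePSF}

Lengths are measured in pixels. We write $\e(t)=\exp(2\pi\mathrm{i}t)$ and
$\hat\eta(\xi)=\int\eta(z)\e(-\xi\cdot z)\,dz$. Let $\cB$ be the space of real
square-integrable functions on $\R^2$ with spectrum in the disc
$\Omega=\{|\xi|\le W\}$, where $W$ is known. For an aperture of diameter $D$,
an angular pixel size $\Delta x$ and a shortest wavelength $\lambda_0$, one can
take $W=D\,\Delta x/\lambda_0$. Nyquist sampling corresponds to $W\le1/2$.

The ePSF $\psi$ is the convolution of the optical PSF with the pixel response,
which is the same in all pixels. Throughout, $\psi$ is a nonzero, nonnegative,
integrable element of $\cB$. We observe $n\ge2$ isolated stars with positions
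$x_j\in\R^2$ and fluxes $F_j>0$. The coordinates of each star are counted from
a known pixel near it. The counts are independent, with
\begin{equation}\label{eq:model}
I_{j,i}\sim \mathrm{Poisson}(T\lambda_{j,i}),\qquad
\lambda_{j,i}=B+\mu_{j,i},\qquad \mu_{j,i}=F_j\,\psi(i-x_j),\qquad i\in\Z^2 .
\end{equation}
Here $T$ is the exposure time and $B>0$ is the known background rate.

A common translation and a common flux factor can be absorbed in $\psi$. The
parameter of interest is therefore
\[
\theta=(x_j-x_1,\;F_j/F_1)_{j=2}^n .
\]
For $\eta\in\cB$, write $\eta_x=(\eta(i-x))_{i\in\Z^2}$. The noise-free images
compatible with $\theta$ form the linear space
\[
\cM_\theta=\{(F_j\eta_{x_j})_{j=1}^n:\ \eta\in\cB\}\subset\ell^2 ,
\]
which depends on the positions and fluxes only through $\theta$. Unmarked norms
and distances are those of $\ell^2$ or $L^2$.

\subsection{Aliases}

The aliases of a frequency $\xi$ are indexed by
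$K(\xi)=\{k\in\Z^2:\xi+k\in\Omega\}$. Put
\[
m=\min_{\xi\in\Omega}|K(\xi)|,\qquad M=\max_{\xi}|K(\xi)| .
\]
Comparing areas gives $M\le\pi(W+2^{-1/2})^2$ and, for $W\ge1$,
$m\ge\pi(W-2^{-1/2})^2$. Let $m^\circ$ be the least number of aliases that any
frequency has in the interior of $\Omega$. For $1\le W<W'$ we have
$m^\circ(W)\le m(W)\le m^\circ(W')$. Hence $m^\circ=m$ for all $W\ge1$ outside
a discrete set.

By Poisson summation, for almost every $\xi$,
\begin{equation}\label{eq:zak}
\sum_i\eta(i-x)\,\e(-\xi\cdot i)=\e(-\xi\cdot x)\,Z\eta(\xi,x),\qquad
Z\eta(\xi,x)=\sum_{k\in K(\xi)}\hat\eta(\xi+k)\,\e(-k\cdot x).
\end{equation}
Some of the results use one of the following conditions.
\begin{itemize}
\item[(C)] \emph{Circular cutoff.} The convex hull of the support of $\hat\psi$
is a disc of radius $W_0>W-1$.
\item[(R)] \emph{Regularity.} There is an open ball on which $K(\xi)$ is a
fixed set $K$ of size $m$, and on which the $3m$ functions $\hat\psi(\xi+k)$,
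$\xi_1\hat\psi(\xi+k)$, $\xi_2\hat\psi(\xi+k)$, $k\in K$, are linearly
independent.
\end{itemize}

\subsection{The Cram\'er-Rao bound}

Let $\langle a,b\rangle_\lambda=\sum_{j,i}a_{j,i}b_{j,i}/\lambda_{j,i}$. Let
$\dot\mu h$ be the derivative of $\mu$ when $\theta$ moves in the direction
$h$, with $\psi$, $x_1$ and $F_1$ held fixed. The information on $\theta$ per
unit exposure is the matrix $\cI$ defined by
\begin{equation}\label{eq:info}
h^{\top}\cI h=\min_{v\in\cM_\theta}\|\dot\mu h-v\|_\lambda^2 .
\end{equation}
The CR bound for an unknown ePSF is $(T\cI)^{-1}$. As usual
\citep{stein,bickel}, this is the supremum of the ordinary CR bounds of the
one-parameter models $(\theta+th,\psi+t\eta)$. It suffices to use rapidly
decreasing $\eta$, since these are dense in $\cB$. If $\psi$ is bounded below
by a power law, $\psi+t\eta$ is then nonnegative for small $t$.

\subsection{The degeneracy without a band limit}\label{sec:degen}

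If the band limit is dropped, no number of stars suffices. The function
$\psi'(z)=\psi(z_1-\varepsilon\sin2\pi z_2,\,z_2)$ and the positions
$x'_j=x_j+(\varepsilon\sin2\pi x_{j,2},\,0)$ give exactly the same expected
counts as $\psi$ and $x_j$. This is the kind of degeneracy that
\citet{anderson} remove by dithering. The map $x_j\mapsto x_j'$ preserves area,
so it cannot be detected even by checking that the pixel phases are uniformly
distributed.

\section{Identifiability from a single exposure}\label{sec:id}

The analysis of an implicit estimator starts from the requirement that
noise-free data return the true parameter
\citep[Theorem~1, condition~b]{espinosa18}. With an unknown ePSF this
requirement is the main difficulty. We say that \emph{the positions are
determined} if the equations
\begin{equation}\label{eq:same}
F'_j\psi'_{x'_j}=F_j\psi_{x_j},\qquad j=1,\dots,n,
\end{equation}
with $\psi'\in\cB$ and $F'_j>0$, imply that $x'_j-x_j$ does not depend on $j$.

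\begin{theorem}\label{th:id}
Fix an ePSF $\psi$. For Lebesgue-almost every $(x_1,\dots,x_n)$ and all
positive fluxes, the following hold.
\begin{itemize}
\item[a)] If $n\ge8M$, the positions are determined.
\item[b)] If (R) holds and $n\ge m+1$, the positions are determined.
\item[c)] If $n\le m^\circ$, then every configuration $x'$ close enough to $x$
satisfies Eq.~\eqref{eq:same} with $F_j'=F_j$ and some integrable
$\psi'\in\cB$. If $\psi$ lies between two positive multiples of $(1+|z|)^{-p}$
for some $p$, then $\psi'$ can be taken positive.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:id}.

\begin{remark}
Part a) assumes no symmetry or genericity of $\psi$, and $W$ may be any upper
bound on the true cutoff. Parts a) and c) show that the number of stars needed
grows as $W^2$. Under (R), and when $m^\circ=m$, it is exactly $m+1$. This is
the value suggested by the equation count of \citet{vandewalle07}.
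\end{remark}

\section{Attaining the Cram\'er-Rao bound}\label{sec:est}

\subsection{The joint ML and AWLS estimators}

Each star is measured on a stamp $\Lambda=\Z^2\cap[-R,R]^2$. Put
$Y_{j,i}=I_{j,i}/T-B$ for $i\in\Lambda$ and $Y_{j,i}=0$ otherwise, so that the
stamp is padded with the background level. Consider the costs
\[
\rho_{ML}(y,v)=v-y-(B+y)\ln\frac{B+v}{B+y},\qquad
\rho_{AWLS}(y,v)=\frac{(v-y)^2}{2(B+y)},
\]
with $\rho_{ML}=+\infty$ if $B+v\le0$. Up to a factor and terms free of $v$,
the first is the negative Poisson log-likelihood. The second uses the weights
$1/I_{j,i}$ of \citet[Sect.~5.5]{espinosa18}. For either cost we fit the ePSF
together with the stars:
\begin{equation}\label{eq:est}
\tau=\arg\min_{\vartheta\in\Theta}Q(\vartheta,Y),\qquad
Q(\vartheta,y)=\inf_{v\in\cM_\vartheta}\sum_{j,i}\rho(y_{j,i},v_{j,i}).
\end{equation}
Here $\Theta$ is any compact set of relative positions and positive flux ratios
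that has $\theta$ in its interior. The fitted ePSF is not required to be
positive. If a count is zero or the minimum is not attained, $\tau$ may be any
point of $\Theta$.

\begin{theorem}\label{th:ml}
Assume either (C) and $n\ge8M$, or (R) and $n\ge m+1$. For almost every
$(x_1,\dots,x_n)$ and all positive fluxes, the following hold.
\begin{itemize}
\item[a)] The matrix $\cI$ is nonsingular.
\item[b)] Suppose also that $\psi(z)=O(|z|^{-3})$. Let $T\to\infty$ with $n$
fixed, $R/T^{1/4}\to\infty$ and $R/T^{1/3}\to0$. Then, for both estimators,
$\sqrt T(\tau-\theta)$ converges in law to $N(0,\cI^{-1})$, and
\[
T\,\E\{(\tau-\theta)(\tau-\theta)^{\top}\}\longrightarrow\cI^{-1}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:ml}.

\begin{remark}
The tolerance of one cycle per pixel in (C) is sharp. If $\hat\psi$ vanishes
outside the disc of radius $W-1$, then
$\eta(z)=\sin(2\pi z_1)\,\partial_1\psi(z)$ belongs to $\cB$. To first order,
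adding $\eta$ to $\psi$ is the same as moving star $j$ by
$(\sin2\pi x_{j,1},0)$. Hence $\cI$ is singular for every $n$ and almost every
configuration, even though Theorem~\ref{th:id}a still applies.
\end{remark}

\subsection{The cost of not knowing the ePSF}

Fix two stars $j\ne l$ and a unit vector $\omega$. Let $\sigma^2_{CR}$ be the
bound on the variance of $\omega\cdot(x_j-x_l)$ given by $(T\cI)^{-1}$. Let
$\sigma_0^2$ be the CR bound for the same quantity when $\psi$ is known and
only the positions and fluxes are fitted.

\begin{theorem}\label{th:price}
Assume (C). Let $x_1,x_2,\dots$ be independent draws from a probability
density, and let $0<F_-\le F_j\le F_+$. There is a nonrandom constant $C$ such
that, almost surely, for all large $n$,
\[
\sigma_0^2\ \le\ \sigma^2_{CR}\ \le\ \Bigl(1+\frac Cn\Bigr)\sigma_0^2
\]
simultaneously for all pairs of stars, all $\omega$ and all $T$.
\end{theorem}

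The proof is in Appendix~\ref{app:price}. Under the hypotheses of both
Theorem~\ref{th:ml}b and Theorem~\ref{th:price}, the mean square error of a
fitted separation divided by $\sigma_0^2$ therefore tends to one, as first $T$
and then $n$ tend to infinity.

\subsection{Fixed signal-to-noise ratio}

When $T$ is fixed, each new star adds parameters that cannot be estimated
consistently, and we make no claim for the joint fit. The ePSF can still be
learned from the distribution of the counts, in the manner of \citet{kiefer}
and \citet{robbins}.

\begin{theorem}\label{th:faint}
Assume (C) and fix $T>0$. Let the pairs $(x_j,F_j)$ be independent with an
unknown law $G$, supported in a known compact subset of $\R^2\times(0,\infty)$,
and let $x_j$ have a density. Fix the origin and the flux scale by $\E x_j=0$
and $\E F_j=1$, and suppose that an upper bound on $\int\psi$ is known. Let
$R\to\infty$, at any rate, as $n\to\infty$.

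Then there are estimators $(\psi^{(n)},G^{(n)})$ such that, almost surely,
$\psi^{(n)}\to\psi$ locally uniformly and $G^{(n)}\to G$ weakly. For any fixed
finite window, compute the posterior mean of $x_1$ from
$(\psi^{(n)},G^{(n)})$. Its mean square error converges to the smallest one
achievable from that window when $\psi$ and $G$ are known.
\end{theorem}

The proof is in Appendix~\ref{app:faint}.

\section{Analysis of circular apertures}\label{sec:airy}

\begin{proposition}\label{pr:airy}
Let $\psi=\phi*r$, where $\phi$ is a monochromatic optical PSF and the pixel
response $r$ is any nonzero, nonnegative, integrable function of compact
support.
\begin{itemize}
\item[a)] Suppose the convex hull of the pupil is a disc, and the corresponding
cutoff $W_0$ satisfies $W-1<W_0\le W$. Then (C) holds, whatever the aberrations
and the interior obscuration.
\item[b)] If $\phi$ is the Airy pattern with cutoff $W$, then (R) holds as
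well, and $\psi$ lies between two positive multiples of $(1+|z|)^{-3}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:airy}. In case b) all four theorems apply,
although the estimators are given neither $\phi$ nor $r$. If $W<1$, then $m=1$
and two stars suffice. If $1\le W<\sqrt{10}/2\approx1.58$, the frequency
$(\frac12,\frac12)$ has four aliases, so five stars suffice. For example, a
2.4~m aperture with $0.1$~arcsec pixels at $0.75\,\mu$m has $W\approx1.55$. Its
pixels are about three times the Nyquist size, and every frequency is aliased.

\section{Summary, conclusions, and outlook}\label{sec:end}

For isolated stars with a common ePSF, the band limit alone removes the
degeneracy between the ePSF and the positions, for almost every configuration
of sufficiently many stars. With a circular cutoff known to better than one
cycle per pixel, and with inverse-cube wings, the joint ML and AWLS fits are
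efficient at long exposures. The relative loss against a perfectly calibrated
instrument is $O(1/n)$.

The results are asymptotic. We have not evaluated the constant in
Theorem~\ref{th:price}, and it may be large if the spectrum is weak near the
cutoff. The model excludes blending, differences between pixels, and variation
of the ePSF with color or field position. Evaluating Eq.~\eqref{eq:info} for
specific cameras would show how many stars replace a dither sequence in
practice.

\appendix

\section{Proof of Theorem~\ref{th:id}}\label{app:id}

\subsection{General position}

For a finite $K\subset\Z^2$, let $V_K(x)$ be the $n\times|K|$ matrix with
entries $\e(-k\cdot x_j)$. Each of its minors is a nonzero trigonometric
polynomial. Hence, for almost every $x$, no minor of any $V_K(x)$ vanishes. We
then say that $x$ is in \emph{general position}.

Only finitely many sets $K(\xi)$ occur for $\xi\in[0,1]^2$. Equation
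\eqref{eq:zak} and Parseval's identity therefore give two facts.
\begin{itemize}
\item[(F1)] We have $\|\eta_x\|^2\le M\|\eta\|^2$. For $M$ or more stars in
general position, $\sum_j\|\eta_{x_j}\|^2\ge c\|\eta\|^2$ on $\cB$ for some
$c>0$.
\item[(F2)] The space $\cM_\theta$ is closed. Its orthogonal projection
$P_\theta$ acts at frequency $\xi$ as the projection of $\C^n$ onto the column
space of $\operatorname{diag}(F_j\e(-\xi\cdot x_j))\,V_{K(\xi)}(x)$. Near a
configuration in general position this matrix has constant rank
$\min(n,|K(\xi)|)$, so $P_\theta$ is smooth in operator norm there.
\end{itemize}

\subsection{Two lemmas}

The first lemma is a parameter count of the kind used by \citet{sontag}.

\begin{lemma}\label{le:count}
Let $f_1,\dots,f_N:\R^p\times\R^2\to\C$ be real-analytic, with
$f_j(t,\cdot)\not\equiv0$ for every $t$ and $j$. If $N>p$, then for almost
every $(x_1,\dots,x_N)$ there is no $t$ such that $f_j(t,x_j)=0$ for all $j$.
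\end{lemma}

\begin{proof}
Every zero of $f_j(t,\cdot)$ has finite order. So some $x$-derivative of
$\operatorname{Re}f_j$ or $\operatorname{Im}f_j$, possibly of order zero,
vanishes there and has a nonzero $x$-gradient. The solutions
$(t,x_1,\dots,x_N)$ thus lie in countably many smooth manifolds of dimension
$p+N<2N$. Their projections to $\R^{2N}$ are null sets.
\end{proof}

The second lemma contains parts a) and b) of the theorem. We state it for
limits, as required in Appendix~\ref{app:ml}.

\begin{lemma}\label{le:pos}
Assume $n\ge8M$, or assume (R) and $n\ge m+1$. For almost every $x$ and all
positive fluxes the following holds. If $\vartheta_t\to\theta'$, where
$\theta'$ has positive flux ratios, and $\dist(\mu,\cM_{\vartheta_t})\to0$,
then $\theta'$ and $\theta$ have the same relative positions.
\end{lemma}

\begin{proof}
In the first case choose $\xi_0$ with $\hat\psi(\xi_0)\ne0$, put $K=K(\xi_0)$,
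and take a ball $O$ around $\xi_0$ on which $K(\xi)\subset K$. In the second
case take $K$ and the ball $O$ from (R). Put $\kappa=|K|$. Let $E\ne0$ be the
complex span of the continuous functions $\hat\psi(\cdot+k)$, $k\in K$, on $O$.
It is also spanned by the functions $p_z=Z\psi(\cdot,z)$, $z\in\R^2$.

\emph{Step 1: a rank condition.} Represent $\vartheta_t$ and $\theta'$ with
star 1 at its true position and flux. Let $x^{(t)}\to x'$ be the positions and
$F'_j$ the limiting fluxes. Put
\[
u_j=x'_j-x_j,\qquad \e_u(\xi)=\e(\xi\cdot u),\qquad
q_j=(F_j/F'_j)\,\e_{u_j}\,p_{x_j}.
\]
Along a subsequence, the column spaces of $V_K(x^{(t)})$ converge to a subspace
$U\subset\C^n$. It has dimension at most $\kappa$ and contains the column space
of $V_K(x')$. By (F2) and continuity,
\begin{equation}\label{eq:rank}
(q_1(\xi),\dots,q_n(\xi))\in U\qquad\text{for all }\xi\in O .
\end{equation}
In particular, the functions $q_j$ span a space of dimension at most $\kappa$.
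We must show that the $u_j$ are all equal.

\emph{Step 2: assigning exponents to continuous functions.} Let $\cR$ be the
ring of finite complex combinations of the $\e_u$, $u\in\R^2$. A nonzero
element of $\cR$ vanishes on no open set. So $\cR$ is an integral domain, and
the $\cR$-module of continuous functions on $O$ generated by $E$ is
torsion-free. A finitely generated torsion-free module over a domain embeds in
a free module of finite rank: pass to the field of fractions, choose a basis,
and clear denominators.

Fix such an embedding into $\cR^s$. It does not depend on $x$. Each nonzero
element of the module now has a finite nonempty set of exponents, namely the
$u$ for which $\e_u$ occurs in one of its $s$ coordinates. Multiplication by
$\e_v$ translates this set by $v$.

Let $A$ be the finite set of all exponents that occur in $E$. The coefficient
of $p_z$ at a given element of $A$ is a nonzero vector-valued trigonometric
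polynomial in $z$. Hence, for almost every $x$, each $p_{x_j}$ has exponent set
exactly $A$, and $q_j$ has exponent set $A+u_j$. We order $\R^2$
lexicographically.

\emph{Step 3: the case $n\ge8M$.} Elements with different largest exponents are
linearly independent, so the $u_j$ take at most $\kappa$ values. Suppose they
are not all equal. Let $J$ be the set of $j$ for which $u_j$ is not the largest
value, and take $l\notin J$. Then $q_l$ is not a linear combination of the
$q_j$, $j\in J$, because its largest exponent exceeds all of theirs.

It follows that the rows of $V_K(x')$ indexed by $J$ have rank less than
$\kappa$. Otherwise $U$ would equal the column space of $V_K(x')$, row $l$
would be a combination of those rows, and Eq.~\eqref{eq:rank} would give the
same relation among the $q_j$. So a nonzero polynomial
$\sum_{k\in K}c_k\e(-k\cdot z)$ vanishes at $z=x_j+u_j$ for all $j\in J$.

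Normalize one coefficient to be $1$. The polynomial then depends on
$2(\kappa-1)$ real parameters, and the values of $u_j$ on $J$ depend on at most
$2(\kappa-1)$ more. There are finitely many choices of $J$, of the normalized
coefficient, and of the grouping of $J$ by the value of $u_j$. By
Lemma~\ref{le:count}, for almost every $x$ we must have $|J|\le4(\kappa-1)$.

The same argument with the order reversed bounds the number of $j$ for which
$u_j$ is not the smallest value. Every $j$ belongs to one of these two sets.
Thus $n\le8(\kappa-1)<8M$, a contradiction.

\emph{Step 4: the case (R).} Now $\dim E=\kappa=m$. It suffices to treat each
set of $m+1$ stars, so let $n=m+1$. By Step 1 there is a minimal set $S$ for
which the family $(\e_{u_j}p_{x_j})_{j\in S}$ is linearly dependent. Let
$\Gamma$ be the countable group generated by $A$. Any linear relation splits
according to the cosets $u_j+\Gamma$. By minimality the $u_j$, $j\in S$, lie in
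one coset, and after subtracting a common vector they lie in $\Gamma$.

There are countably many such choices of $S$ and $(u_j)_{j\in S}$. It remains
to show that each of them gives an independent family for almost every $x$,
unless $|S|=m+1$ and all the $u_j$ are equal. The exterior product
$\bigwedge_{j\in S}\e_{u_j}p_{x_j}$ is a trigonometric polynomial in $x$. It is
multilinear in the $p_{x_j}$, which span $E$. So it is enough to find some
$b_j\in E$ for which the $\e_{u_j}b_j$ are independent.

Order the monomials of $\cR^s$ first by exponent and then by coordinate.
Gaussian elimination gives a basis of $E$ with strictly increasing leading
monomials. List $S$ in order of nondecreasing $u_j$. If $|S|\le m$, assign the
basis elements in order. If $|S|=m+1$ and the $u_j$ are not all equal, do the
same, but use one basis element twice, on the two sides of a strict increase of
$u_j$. In both cases the leading monomials of the $\e_{u_j}b_j$ increase
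strictly, which proves independence.
\end{proof}

Parts a) and b) follow by taking a constant sequence $\vartheta_t$.

\subsection{Proof of part c)}

Let $x$ be in general position. Near every frequency we can select $n$ aliases
that stay in the interior of $\Omega$. By compactness there are finitely many
smooth compactly supported functions $\beta_t$, and sets $K_t$ of size $n$,
such that $\sum_t\sum_{k\in\Z^2}\beta_t(\xi+k)=1$ and
$\operatorname{supp}\beta_t+K_t\subset\Omega$. For $x'$ near $x$ all the
matrices $V_{K_t}(x')$ are invertible. Define
\[
\hat\chi_l(\xi)=\sum_t\sum_{k\in K_t}
\beta_t(\xi-k)\,\e\bigl((\xi-k)\cdot x'_l\bigr)\,[V_{K_t}(x')^{-1}]_{k,l}.
\]
By Eq.~\eqref{eq:zak}, $\chi_l(i-x'_j)=\delta_{jl}\delta_{i0}$. Replacing
$\chi_l$ by its real part preserves this property. The $\chi_l$ then belong to
$\cB$ and decrease rapidly, uniformly for $x'$ near $x$.

We have $\psi=\psi*\chi$ for any Schwartz function $\chi$ with $\hat\chi=1$ on
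$\Omega$. So the samples of $\psi$ are summable, and
\[
\psi'(z)=\psi(z)+\sum_{l}\sum_{i}\bigl[\psi(i-x_l)-\psi(i-x'_l)\bigr]\chi_l(z-i)
\]
is an integrable element of $\cB$ with $\psi'_{x'_j}=\psi_{x_j}$. Under the
power-law hypothesis, the same convolution identity gives
$|\nabla\psi(z)|\le C(1+|z|)^{-p}$. Hence $|\psi'-\psi|\le C'|x'-x|\,\psi$, and
$\psi'>0$ for $x'$ close to $x$. \qed

\section{Proof of Theorem~\ref{th:ml}}\label{app:ml}

\subsection{First-order rigidity and part a)}

Put $\psi^0=\psi$, $\psi^1=\partial_1\psi$ and $\psi^2=\partial_2\psi$. Let
$\cG\subset\cB$ be their span, and let $\cG_z=\{g_z:g\in\cG\}$. The transform
of an element of $\cG$ is $\hat\psi$ times an affine function. In particular,
$\dim\cG=3$.

\begin{lemma}\label{le:inf}
Assume (C) and $n\ge4M$, or (R) and $n\ge m+1$. For almost every $x$ the
following holds. If $\eta\in\cB$ and $g^1,\dots,g^n\in\cG$ satisfy
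$\eta_{x_j}=g^j_{x_j}$ for all $j$, then $g^1=\dots=g^n$. In the first case,
moreover, $\eta\in\cG$.
\end{lemma}

\begin{proof}[Proof under (R)]
We may take $n=m+1$ and $x$ in general position. The left null space of
$V_K(x)$ is spanned by a vector $\gamma$ with no zero entry. Write
$\hat g^j=\ell_j\hat\psi$ with $\ell_j$ affine. On the ball in (R) we have
$\sum_j\gamma_jZ\eta(\xi,x_j)=0$, that is,
\[
\sum_{k\in K}\hat\psi(\xi+k)\sum_j\gamma_j\,\e(-k\cdot x_j)\,\ell_j(\xi+k)=0 .
\]
By (R), each inner affine function vanishes identically. So
$(\gamma_j\ell_j(\zeta))_j$ is a left null vector for every $\zeta$, and the
$\ell_j$ coincide.
\end{proof}

\begin{proof}[Proof under (C)]
We first prove the following claim: if $\eta\in\cB$ and $\eta_z\in\cG_z$ for
all $z$ in a set of positive measure, then $\eta\in\cG$. In Steps 1 and 2 we
call $k$ the index of the monomial $\e(-k\cdot z)$.

\emph{Step 1: determinants from the edge of the spectrum.} Fix a unit vector
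$\omega$. The point $W_0\omega$ is an extreme point of the convex hull, so it
lies in the support of $\hat\psi$. If $k\ne0$ and $|W_0\omega+k|\le W_0$, then
$k\cdot\omega<0$. Hence there is a nonempty open set $N_\omega$ near
$W_0\omega$ on which $\hat\psi(\xi)\ne0$, and on which $\hat\psi(\xi+k)=0$ for
every $k\neq0$ with $k\cdot\omega\ge0$.

For three noncollinear points $\xi^0,\xi^1,\xi^2\in N_\omega$, put
\[
\Delta_\omega(z)=\det\bigl[Z\psi^s(\xi^t,z)\bigr]_{s,t=0}^2 .
\]
The constant term of this trigonometric polynomial is
$\prod_t\hat\psi(\xi^t)$ times the determinant with rows
$(1,2\pi\mathrm{i}\xi^t)$, and so it is not zero. All its other indices satisfy
$k\cdot\omega<0$. In particular, $\dim\cG_z=3$ for almost every $z$.

\emph{Step 2: the coefficients are trigonometric polynomials.} The Gram
determinant of $\eta_z,\psi^0_z,\psi^1_z,\psi^2_z$ is a trigonometric
polynomial, by Eq.~\eqref{eq:zak}. It vanishes on a set of positive measure,
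and hence everywhere. So $\eta_z=\sum_sa_s(z)\psi^s_z$ for almost every $z$. By
Fubini's theorem, for almost every $\xi$,
\[
Z\eta(\xi,z)=\sum_sa_s(z)\,Z\psi^s(\xi,z)\qquad\text{for almost every }z.
\]
Choose the $\xi^t$ among these $\xi$. By Cramer's rule, $a_s\Delta_\omega$
agrees almost everywhere with a trigonometric polynomial.

Trigonometric polynomials form the ring of Laurent polynomials in two
variables. This ring has unique factorization, and its units are the nonzero
multiples of monomials. So $a_s$ is a fraction whose reduced denominator $d_s$
divides $\Delta_\omega$ for every $\omega$.

Call the sum of the terms that maximize $k\cdot\omega$ the top part of a
polynomial. The top part of a product is the product of the top parts. The top
part of $\Delta_\omega$ is a nonzero constant, so the top part of $d_s$ is a
single term for every $\omega$. If $d_s$ had two or more terms, the convex hull
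of its indices would have an edge. An outer normal $\omega$ to that edge would
give a top part with at least two terms. Therefore $d_s$ is a unit, and $a_s$
is a trigonometric polynomial.

\emph{Step 3: the coefficients are constant.} Reading off the pixel $i=0$, we
obtain a finite sum $\eta(z)=\sum_k\e(k\cdot z)f_k(z)$, with each $f_k$ in the
complex span of $\cG$. If $f_k\ne0$, then $\hat f_k$ has the same support as
$\hat\psi$. Take $k$ of largest norm with $f_k\ne0$, and suppose $k\ne0$. The
point $k+W_0k/|k|$ lies in the spectrum of the $k$-th term and of no other
term, so it lies in the spectrum of $\eta$. Its norm is at least $W_0+1>W$,
which is impossible. Thus $\eta=f_0$. Since $\eta$ is real, the claim follows.

\emph{Step 4: finitely many stars.} Let
$\mathcal N_j=\{\eta\in\cB:\eta_{x_l}\in\cG_{x_l}\text{ for }l\le j\}$. This
space contains $\cG$, and $\dim\mathcal N_M\le3M$ by (F1). Let $j\ge M$ and
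suppose $\mathcal N_j\ne\cG$. Applying the claim to one element of
$\mathcal N_j\setminus\cG$ shows that $\dim\mathcal N_{j+1}<\dim\mathcal N_j$
for almost every $x_{j+1}$. By Fubini's theorem, $\mathcal N_{4M}=\cG$ for
almost every $x$. So $\eta\in\cG$, and $g^j=\eta$ because $\dim\cG_{x_j}=3$.
\end{proof}

To prove part a), write $\dot\mu h=(F_jg^j_{x_j})_j$ with $g^j\in\cG$. Here
$g^1=0$, and the $g^j$ all vanish only if $h=0$. If $h^\top\cI h=0$, then
$\dot\mu h\in\cM_\theta$, and Lemma~\ref{le:inf} gives $g^j=g^1=0$ for all $j$.

\subsection{Proof of part b)}

Following \citet{fessler} and \citet{espinosa18}, we expand around the mean
data. The new point is that the number of pixels grows, and a direct bound on
the quadratic term would be too large.

Let $\varepsilon_{j,i}=(I_{j,i}-T\lambda_{j,i})/\sqrt T$ on the stamps, and
zero elsewhere. These variables are independent and centered. On the stamps
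they have variance $\lambda_{j,i}$, and their moments of each order are bounded
uniformly for $T\ge1$. We have
\begin{equation}\label{eq:noise}
w:=Y-\mu=T^{-1/2}\varepsilon+b,\qquad \|b\|=O(R^{-2})=o(T^{-1/2}),
\end{equation}
where $-b$ is the part of $\mu$ outside the stamps. By Minkowski's inequality,
\begin{equation}\label{eq:six}
\E\|w\|^6=O\bigl((R^2/T)^3\bigr)=o(1/T).
\end{equation}
For fixed $\delta>0$, the event $\|w\|>\delta$ thus has probability $o(1/T)$.
Since $\Theta$ is bounded, this event does not affect either conclusion. We
work on $\|w\|\le\delta$ with $\delta$ small. All counts are then positive.

\emph{Step 1: localization.} For every $a>0$,
\begin{equation}\label{eq:sep}
\inf\{\dist(\mu,\cM_\vartheta):\vartheta\in\Theta,\ |\vartheta-\theta|\ge a\}>0 .
\end{equation}
Otherwise there would be $\vartheta_t\to\theta'\ne\theta$ with
$\dist(\mu,\cM_{\vartheta_t})\to0$. By Lemma~\ref{le:pos}, $\theta'$ has the
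true positions. Then $P_{\vartheta_t}\to P_{\theta'}$ by (F2), so
$\mu\in\cM_{\theta'}$. This means that $\eta_{x_j}=(F_j/F'_j)\psi_{x_j}$ for
some $\eta\in\cB$. By Lemma~\ref{le:inf} these ratios coincide, so
$\theta'=\theta$, a contradiction.

Both costs satisfy $\rho(y,v)\ge c\min\{(v-y)^2,1\}$ on the range of values
taken by $Y$. Also, $Q(\theta,Y)=O(\|w\|^2)$. By Eq.~\eqref{eq:sep}, the
minimization in Eq.~\eqref{eq:est} is therefore confined to
$|\vartheta-\theta|<a$ once $\|w\|$ is small enough.

\emph{Step 2: smoothness of $Q$.} Write $P=P_\vartheta$. Subscripts on $\rho$
denote partial derivatives, applied entry by entry. A smooth function that
vanishes at the origin acts smoothly on $\ell^2$ in this way, because the
$\ell^2$ norm dominates the supremum norm. Since $\rho$ is convex in $v$, a
solution of
\[
P\rho_v(y,v)+(1-P)v=0
\]
is a minimizer over $\cM_\vartheta$. At $\vartheta=\theta$ and $y=v=\mu$, the
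derivative of the left side in $v$ is $P\lambda^{-1}+1-P$. This operator is
block triangular and invertible. By the implicit function theorem,
$v(\vartheta,y)$ and $Q(\vartheta,y)$ are smooth near $(\theta,\mu)$ in
$\R^{3n-3}\times\ell^2$. Differentiation gives
\begin{equation}\label{eq:hess}
\nabla^2_yQ=\rho_{yy}-\rho_{yv}P\,(P\rho_{vv}P+1-P)^{-1}P\rho_{yv},
\end{equation}
where the second derivatives of $\rho$ act as diagonal operators.

For both costs, $\rho_{yy}=\rho_{vv}=-\rho_{yv}=1/(B+y)$ when $v=y$. Let $\Pi$
be the projection onto the complement of $\cM_\theta$ that is orthogonal for
$\langle\cdot,\cdot\rangle_\lambda$. At $(\theta,\mu)$, the quadratic form of
Eq.~\eqref{eq:hess} is $\|\Pi w\|_\lambda^2$. Moreover, $Q$ and its gradient
vanish when $y$ is the noise-free image produced by $\vartheta$ and $\psi$.
Consequently,
\begin{equation}\label{eq:quad}
Q(\theta+h,\mu+w)=\tfrac12\|\Pi(w-\dot\mu h)\|_\lambda^2
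+O\bigl((|h|+\|w\|)^3\bigr).
\end{equation}
In particular, $\nabla^2_\vartheta Q(\theta,\mu)=\cI$.

\emph{Step 3: the quadratic noise term.} Fix a direction $h$, and let
$\partial_h$ denote the derivative in $\vartheta$ along $h$ at $\theta$.
Taylor's formula in $y$ and Eq.~\eqref{eq:quad} give
\begin{equation}\label{eq:score}
\partial_hQ(\theta,Y)=-\langle\Pi\dot\mu h,w\rangle_\lambda
+\tfrac12\langle w,Lw\rangle+O(\|w\|^3),\qquad
L=\partial_h\nabla_y^2Q(\theta,\mu).
\end{equation}

Set $y=\mu$ in Eq.~\eqref{eq:hess}. Each diagonal operator then differs from
$\pm1/B$ by an $\ell^2$ sequence that depends smoothly on $\vartheta$. Such a
difference is a Hilbert-Schmidt operator. By the resolvent identity,
\[
\nabla_y^2Q(\vartheta,\mu)=B^{-1}(1-P_\vartheta)+H_\vartheta ,
\]
where $H_\vartheta$ is smooth in Hilbert-Schmidt norm. So
$L=-B^{-1}\partial_hP+\partial_hH$.

By (F2), for each pixel $i$ the sum of the $n$ diagonal entries of
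$P_\vartheta$ at that pixel is
\[
\sum_j(P_\vartheta)_{(j,i),(j,i)}=\int_{[0,1]^2}\min(n,|K(\xi)|)\,d\xi ,
\]
which does not depend on $\vartheta$. The diagonal entries of $\partial_hP$
therefore sum to zero over the stamps. Since $\lambda=B+\mu$,
\[
\E\langle\varepsilon,L\varepsilon\rangle
=\sum_j\sum_{i\in\Lambda}\Bigl[-\frac{\mu_{j,i}}{B}(\partial_hP)_{(j,i),(j,i)}
+\lambda_{j,i}(\partial_hH)_{(j,i),(j,i)}\Bigr]=O(R)
\]
by the Cauchy-Schwarz inequality. The variance of
$\langle\varepsilon,L\varepsilon\rangle$ is at most a constant times the
squared Hilbert-Schmidt norm of $L$ restricted to the stamps. This is $O(R^2)$,
because $L$ is bounded. So $T^{-1}\langle\varepsilon,L\varepsilon\rangle$ has
root mean square $O(R/T)=o(T^{-1/2})$.

Combining this with Eqs.~\eqref{eq:noise}, \eqref{eq:six} and
\eqref{eq:score}, we find
\begin{equation}\label{eq:lin}
\sqrt T\,\partial_hQ(\theta,Y)=-\langle\Pi\dot\mu h,\varepsilon\rangle_\lambda+o(1)
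\qquad\text{in mean square.}
\end{equation}

\emph{Step 4: conclusion.} Approximate $\Pi\dot\mu h$ in $\ell^2$ by finitely
supported arrays and apply the central limit theorem to each count. This shows
that the right side of Eq.~\eqref{eq:lin} converges to $N(0,h^\top\cI h)$,
together with its second moment. Its square is therefore uniformly integrable.

By Steps 1 and 2, $\tau$ exists, is a critical point of $Q(\cdot,Y)$, and tends
to $\theta$ in probability. Thus
$\tau-\theta=-\bar{\cI}^{-1}\nabla_\vartheta Q(\theta,Y)$, where $\bar{\cI}$ is
the Hessian averaged over the segment from $\theta$ to $\tau$. This matrix
tends to $\cI$ in probability, and its inverse is uniformly bounded if $\delta$
is small. Both assertions follow. \qed

\section{Proof of Theorem~\ref{th:price}}\label{app:price}

Divide the stars into consecutive groups of $4M$. For one group, consider the
map that sends $\eta\in\cB$ to the components of the $\eta_{x_t}$ orthogonal to
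$\cG_{x_t}$. By (F1), it is a finite-rank perturbation of an operator that is
bounded below, so its range is closed. By Lemma~\ref{le:inf}, its kernel is
almost surely $\cG$. Hence
\[
\sum_{t\in\text{group}}\dist^2(\eta_{x_t},\cG_{x_t})\ge c\,\|\eta\|^2
\qquad\text{for all }\eta\in\cB,\ \eta\perp\cG,
\]
with a random $c>0$. Take the largest such $c$ not exceeding one. These
constants are independent and identically distributed over the groups. By the
strong law of large numbers, their sum eventually exceeds a fixed positive
multiple of $n$, even after any two groups are removed.

Now let $h$ perturb the positions and fluxes of all $n$ stars. Let $\ell(h)$ be
the resulting change in $\omega\cdot(x_j-x_l)$. By Eq.~\eqref{eq:info},
\[
T\sigma_{CR}^2=\sup_{h,\eta}
\frac{\ell(h)^2}{\|\dot\mu h-(F_t\eta_{x_t})_t\|_\lambda^2},
\]
where pairs giving $0/0$ are omitted. Restricting to $\eta=0$ gives
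$T\sigma_0^2$, which proves the lower bound.

The component of $\eta$ in $\cG$ acts as a common translation and a common
rescaling. It can be absorbed in $h$ without changing $\ell(h)$, so we may
assume $\eta\perp\cG$. Write the denominator as $S_1+S_2$, where $S_1$ comes
from stars $j$ and $l$. Since $B\le\lambda\le B+F_+\sup\psi$, the groups
containing neither star give $S_2\ge c_1n\|\eta\|^2$, with a nonrandom $c_1>0$.
Put $C_1^2=2MF_+^2/B$. The definition of $\sigma_0$, the triangle inequality
with (F1), and the Cauchy-Schwarz inequality give
\[
\frac{|\ell(h)|}{\sqrt T\sigma_0}\le\sqrt{S_1}+C_1\|\eta\|
\le\sqrt{S_1}+C_1\sqrt{\frac{S_2}{c_1n}}
\le\Bigl(1+\frac{C_1^2}{c_1n}\Bigr)^{1/2}\sqrt{S_1+S_2}.
\]
This is the upper bound with $C=C_1^2/c_1$. \qed

\section{Proof of Theorem~\ref{th:faint}}\label{app:faint}

Let $\mathcal P$ be the set of pairs $(\psi',G')$ of the following kind. The
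function $\psi'\in\cB$ is nonnegative and obeys the known bound on the
integral. The law $G'$ has the prescribed support and means. These functions
and their gradients are uniformly bounded. By the Arzel\`a-Ascoli theorem and
Fatou's lemma, $\mathcal P$ is compact for locally uniform convergence of
$\psi'$ and weak convergence of $G'$.

List as $A_1,A_2,\dots$ the events that specify the counts of one star in
finitely many pixels. Their probabilities $\Pr_{\psi',G'}(A_t)$ are continuous
on $\mathcal P$. Let $f_n(A_t)$ be their observed frequencies among the $n$
stars. Define $(\psi^{(n)},G^{(n)})$ as a minimizer of
\[
\sum_t2^{-t}\,\bigl|f_n(A_t)-\Pr\nolimits_{\psi',G'}(A_t)\bigr| ,
\]
where the sum runs over the events contained in the stamp. By the strong law of
large numbers, almost surely every limit point $(\psi',G')$ gives the counts
the same law as $(\psi,G)$. We show that it equals $(\psi,G)$.

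The factorial moments of the counts are the moments of their bounded Poisson
means. So the random arrays $F\psi_x$ under $G$ and $F'\psi'_{x'}$ under $G'$
have the same law. Couple $(x,F)$ and $(x',F')$ so that these arrays are equal
almost surely, and take $8M$ independent copies of the coupling.

By Theorem~\ref{th:id}a, the independent vectors $x'_j-x_j$ are almost surely
equal. They are therefore constant, and the constant is zero because both means
are zero. By Lemma~\ref{le:inf}, the independent ratios $F_j/F'_j$ are almost
surely equal. They are therefore constant, and the constant is one. Thus
$G'=G$, and $\psi'=\psi$ by (F1). This proves consistency.

On a fixed window and for each vector of counts, the posterior mean is a ratio
of continuous functions on $\mathcal P$. The denominator is positive because
$B>0$. The estimated posterior mean therefore converges almost surely to the
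true one. Both are bounded, so the mean square errors converge. The true
posterior mean minimizes the mean square error. \qed

\section{Proof of Proposition~\ref{pr:airy}}\label{app:airy}

\emph{Part a).} The transform $\hat\phi$ is the autocorrelation of the pupil
function. By the theorem of supports \citep[Theorem~4.3.3]{hormander}, convex
hulls of compact supports add under convolution. So the convex hull of the
support of $\hat\phi$ is the disc of radius $W_0$. The transform $\hat r$ is a
nonzero entire function, and multiplying the continuous function $\hat\phi$ by
it does not change the support.

\emph{Part b).} On $\Omega$, $\hat\phi(\xi)$ is proportional to $a(|\xi|/W)$,
where $a(t)=\arccos t-t\sqrt{1-t^2}$. This function is analytic on $(0,1)$.
Near $t=1$ it equals $(1-t)^{3/2}$ times a nonvanishing analytic function.

Let $\xi_0\in\Omega$ have $m$ aliases. Near $\xi_0$ we have
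$K(\xi)\subset K(\xi_0)$. By minimality, $K(\xi)=K(\xi_0)$ on some ball inside
$\Omega$. If (R) failed on this ball, there would be a relation
\[
\sum_{k\in K'}f_k(\xi)\,a(|\xi+k|/W)=0
\]
with $\emptyset\ne K'\subset K(\xi_0)$ and nonzero entire functions $f_k$. By
analytic continuation, the relation holds on the intersection of the open discs
$|\xi+k|<W$, $k\in K'$, with their centers removed.

The boundary of this intersection contains an arc that lies on exactly one of
the circles. Approach a generic point of the arc along the normal. One term of
the relation then vanishes to a half-integer order, while all the others are
analytic. This is impossible, so (R) holds.

Finally, the asymptotic expansion of the Bessel function $J_1$ gives
$\phi(z)=c|z|^{-3}(1-\sin2\pi W|z|)+O(|z|^{-4})$ with $c>0$. The upper bound on
$\psi$ follows. Convolving with $r$ also gives
\[
\psi(z)\ge c|z|^{-3}\Bigl(\hat r(0)-\max_{|\xi|=W}|\hat r(\xi)|\Bigr)-O(|z|^{-4}).
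\]
The bracket is positive because $r$ is a nonzero, nonnegative, integrable
function. Moreover, $\psi$ is continuous and positive everywhere, since
$\phi>0$ almost everywhere. This proves the lower bound. \qed

\end{document}
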